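# The critical number of tones for support recovery with multifrequency chirp waveforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A radar that transmits a sum of $N_c$ randomly shifted chirps can resolve $N$ delay bins from $M\ll N$ uniform samples of a stretch processor. The guarantee of Sugavanam and Ertin for this sensor states that the LASSO locates $K$ random targets when $K\lesssim M/\log^2N$ and $N_c$ is proportional to $N$. We prove that $K\lesssim M/\log N$ and $N_c\gtrsim\log^3N$ suffice, for all $M\gtrsim\log^3N$. For $M=N^{\alpha+o(1)}$ with $0<\alpha<1$, we then find the exact recovery threshold jointly in the sparsity, the noise level and the number of tones. The best threshold is $(K/M+\sigma^2/\lambda^2)\log N=1$, where $\sigma^2$ is the noise variance and $\lambda$ is the regularizer. For $K$ of order $M/\log N$, it is attained with $\log^2N/(2\log\log N)$ tones. Any fixed smaller fraction of this number gives a strictly smaller threshold, which we compute.

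**Index Terms:** Compressive sensing, LASSO, phase transition, linear frequency modulation, radar.

## I. Introduction

The range resolution of a radar is set by its bandwidth, and sampling the full bandwidth is expensive. A linear chirp eases this burden, since mixing its echo with a reference chirp turns delays into frequencies. In the architecture analyzed by Sugavanam and Ertin [1], several narrowband chirps with random center frequencies are sent at once, and the mixer output is sampled slowly and uniformly. The receiver cost is governed by the number of samples $M$, and the transmitter cost by the number of tones $N_c$.

The main theorem of [1] requires a fixed fraction of all $N$ available tones. Its sparsity level is also a factor $\log N$ below that of a Gaussian matrix. We remove both losses and determine how many tones the best performance requires.

The answer is governed by clusters of targets. A single chirp resolves only coarse cells of $N/M$ bins. Near the largest recoverable sparsity, some of these cells hold order $\log N/\log\log N$ targets, whose sidelobes can add up to a false detection. We compute the size of this effect, including its constant.

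### Notation and Preliminaries

We write $e(t)=\exp(2\pi\sqrt{-1}\,t)$ and
$$L=\log N,\qquad g=N/M,\qquad \delta=K/N.$$
Bins lie in $\mathbb Z_N$, where $|d|$ is the cyclic distance to zero. The distance from $t\in\mathbb R$ to $\mathbb Z$ is $\|t\|_{\mathbb T}$.

The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. For both vectors and matrices, $\|\cdot\|_\infty$ is the largest modulus of an entry. Row $j$ of a matrix $B$ is $B_j$, a submatrix is $B_{ST}$, and $\circ$ is the entrywise product. We set $\mathbb E_qX=(\mathbb E|X|^q)^{1/q}$.

"W.h.p." means with probability tending to one. An estimate holds "w.o.p." if, for every fixed $s$, it holds with probability $1-O(N^{-s})$, with constants depending on $s$. Polynomially many such estimates can be imposed together. The constants $C,c>0$ may change from line to line.

### A. Relation to other works

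Table I compares our results with [1, Theorem 1], using the regularizer $\lambda=2\sigma\sqrt L$ chosen there.

| Result | Tones | Sparsity | Minimum amplitude | Converse |
|---|---|---|---|---|
| [1] | $\nu N$ | $cM/L^2$ | above $8\sqrt2\,\sigma\sqrt L$ | no |
| Theorem 1 | $CL^3$ | $cM/L$ | $4\sigma\sqrt L$ | no |
| Theorem 2 | $L^2/(2\log L)$ | $(\frac34-\epsilon)M/L$ | $4\sigma\sqrt L$ | yes |

*Table I. Support recovery for the multifrequency chirp matrix.*

Sugavanam, Baskar and Ertin [2] extend the architecture to MIMO radar, with guarantees for a sufficiently large number of tones. We know of no earlier sharp threshold for this sensor.

Like Strohmer and Friedlander [3], the authors of [1] rely on the theorem of Candès and Plan [4], which assumes coherence $O(1/L)$. That assumption fails at our critical tone count, by Lemmas 3 and 7. Wainwright [5] found the sharp threshold $M\sim2K\log(N-K)$ for real Gaussian matrices when noise is negligible. Our best threshold is its complex counterpart. Dorsch and Rauhut [6] showed, for a different radar matrix, that guarantees depend on how evenly the targets are spread. Chen et al. [7] reach linear sparsity for noiseless basis pursuit with subsampled unitary matrices, which is a different recovery problem.

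We use the primal-dual witness method [4], [5] and Tropp's random submatrix estimate [8]. The splitting of a coefficient vector in Lemma 2 follows Montgomery-Smith [9]. Symmetry and Gaussian concentration are also used to control a nonlinear residual in [7]. Our converse uses the truncated second moment method of detection theory [10].

Section II describes the model, and Section III states the guarantees. Section IV gives examples, Section V contains the proofs, and Section VI concludes. The Appendix collects the cited inequalities and one auxiliary lemma.

## II. Signal model and problem statement

### A. Multi-frequency chirp model

We use the model of [1]. Let $M\le N$, and let $p$ be an integer coprime to $M$. The tone set $\Omega$ contains each $i\in\{0,\dots,N-1\}$ independently with probability $N_c/N$. Put $n=|\Omega|$. The coefficients $\xi_i$ are independent uniform signs, or independent uniform phases. The sensing matrix is
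$$A=\sqrt{\frac g{N_c}}\sum_{i\in\Omega}\xi_iU_i,\qquad (U_i)_{km}=\frac1{\sqrt N}\,e\Big(\frac{ipk}M-\frac{(i+k)m}N\Big),$$
where $0\le k<M$ and $m\in\mathbb Z_N$. Its columns are $a_m$. Put $G=A^*A$ and $H=G-I$. Direct calculation gives
$$(U_iU_{i'}^*)_{kk'}=e\big(p(ik-i'k')/M\big)\,\mathbf 1\{i+k\equiv i'+k'\bmod N\},\tag{1}$$
$$G_{jm}=\frac1{N_c}\sum_{i,i'\in\Omega}\bar\xi_i\xi_{i'}\,e\Big(\frac{ij-i'm}N\Big)D\Big(\frac{(i'-i)p}M+\frac{j-m}N\Big),\tag{2}$$
where $D(t)=M^{-1}\sum_{k=0}^{M-1}e(kt)$. Thus $U_iU_i^*=I$, and $U_iU_{i'}^*=0$ when $|i-i'|\ge M$. Also
$$|D(t)|\le\min\{1,(2M\|t\|_{\mathbb T})^{-1}\},\qquad\sum_{d\in\mathbb Z_N}|D(d/N)|^2=g.$$
The terms with $i=i'$ in (2) sum to $D((j-m)/N)\,\psi(j-m)$, where
$$\psi(d)=N_c^{-1}\sum_{i\in\Omega}e(id/N).$$

### B. Target model

The support $S$ of $x\in\mathbb C^N$ is a uniform $K$-subset, independent of $A$. The nonzero magnitudes are arbitrary and may depend on $A$ and $S$. Given these, the phases are independent and uniform.

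### C. Problem statement

We observe $y=Ax+w$, with independent noise $w\sim\mathcal{CN}(0,\sigma^2I)$. For $\lambda>0$ we solve
$$\min_v\ \tfrac12\|Av-y\|^2+\lambda\|v\|_1.\tag{3}$$
Recovery *succeeds* if the minimizer is unique and has support $S$. It *fails* if no minimizer has support $S$. **In all lemmas and proofs we rescale so that $\lambda=1$.**

Let $\Pi_R$ project each coordinate onto the disc of radius $R$, and put $\Pi=\Pi_1$. Suppose $\|H_{SS}\|<1$. Then (3) has a unique minimizer $\tilde x$ among vectors supported in $S$. Define
$$h=A^*w+H(x-\tilde x),\qquad Z=A^*w+H\,\Pi(x).$$
Since $A^*(y-A\tilde x)=h+x-\tilde x$, the optimality conditions on $S$ read
$$\tilde x_S=(x+h)_S-\Pi\big((x+h)_S\big).\tag{4}$$
Off $S$ they read $|h_j|\le1$, and strict inequalities give uniqueness. We obtain two criteria.

- **(S)** Recovery succeeds if $\|h\|_\infty<1$ and $\min_{m\in S}|x_m|\ge2$.
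- **(F)** Recovery fails if $|h_j|>1$ for some $j\notin S$, or if $|x_m+h_m|\le1$ for some $m\in S$.

## III. Recovery guarantees

The first lemma bounds the rows of $G$ separately from its operator norm. This saves a logarithm in the sparsity.

**Lemma 1.** Suppose $\min(M,N_c)\ge L^3$, and put $\mu=\sqrt{L/\min(M,N_c)}$. Then w.o.p.
$$\|H\|_\infty\le C\mu,\qquad\Big\|AA^*-\frac{gn}{N_c}I\Big\|\le CgL\sqrt{\frac1g+\frac L{N_c}},\qquad\max_j\|G_j\|^2\le Cg.$$

For complex data, the phases of $\tilde x$ differ from those of $x$, so $h$ is nonlinear. The next lemma replaces it by $Z$.

**Lemma 2.** Fix $A$, $S$ and the magnitudes. Suppose $\max(\|H_{SS}\|,\sigma)\le\varepsilon\le\frac12$ and $\max_j\|H_{jS}\|\le\rho$. For $R\ge1$ put $\Delta=C_1R\varepsilon\rho\sqrt L$, where $C_1$ is an absolute constant. Outside an event of probability at most $1/N$,
$$\|Z\|_\infty\le R-\Delta\quad\Longrightarrow\quad\|h-Z\|_\infty\le\Delta.$$

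For the sharp result, put $\Lambda=\log(ML/K)$. Let $N\to\infty$ with $K\ge M/L^{O(1)}$ and
$$\frac{\log M}L\to\alpha\in(0,1),\qquad\Big(\frac KM+\frac{\sigma^2}{\lambda^2}\Big)L\to\kappa<\infty,\qquad\frac{L^2}{N_c\Lambda}\to\chi<\infty.\tag{5}$$
We call these assumptions *regime* (5). Constants may depend on the parameters of the regime. Note that $\Lambda\asymp\log L$ and $\delta g=Le^{-\Lambda}\le C/L$. Define
$$\eta=\sqrt{\Lambda/L},\qquad\Theta=\max_{0\le u\le\alpha}(1-u)(\kappa+\chi u).$$

Write $H=J+P+Q$, where $J$ is the diagonal of $H$, and $P,Q$ have zero diagonal. If $N_c\le L^{10}$, take $P_{jm}=D((j-m)/N)\psi(j-m)$ for $j\ne m$. Otherwise take $P=0$. All three matrices are Hermitian.

**Lemma 3.** In regime (5), w.h.p.
$$\|J\|+\max_{d\ne0}|\psi(d)|\le C\eta,\qquad\max_j\|P_j\|\le C\eta\sqrt g,$$
$$\|Q\|_\infty\le C\eta^2/L,\qquad\|Q\|\le Cg,\qquad\|Q^2-gI\|_\infty\le C\eta g.$$
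In particular, $\|Q_j\|^2$ and $\|H_j\|^2$ equal $(1+o(1))g$, uniformly in $j$.

**Lemma 4.** In regime (5), w.h.p. $\|H_{SS}\|\le C\eta^{1/4}$ and $\max_j\|H_{jS}\|\le C\eta$.

**Lemma 5.** Assume regime (5), and let $Z^\circ=A^*w+H\operatorname{sgn}(x)$.

(a) For every fixed $z>\sqrt\Theta$, w.h.p. $\|Z\|_\infty\le z$.

(b) For every fixed $z<\sqrt\Theta$, w.h.p. $\max_{j\notin S}|Z_j^\circ|\ge z$.

**Theorem 1.** There are absolute constants $C_0,c_0>0$ such that recovery succeeds with probability at least $1-C_0/N$ whenever
$$\min(M,N_c)\ge C_0\log^3N,\qquad K\le\frac{c_0M}{\log N},$$
$$\lambda\ge2\sigma\sqrt{\log N},\qquad\min_{m\in S}|x_m|\ge2\lambda.$$

**Theorem 2.** In regime (5), let
$$\kappa_*=\begin{cases}1,&0\le\chi\le1,\\[2pt]2\sqrt\chi-\chi,&1\le\chi\le(1-\alpha)^{-2},\\[2pt](1-\alpha)^{-1}-\alpha\chi,&\chi\ge(1-\alpha)^{-2}.\end{cases}$$

(a) If $\kappa<\kappa_*$ and $\min_{m\in S}|x_m|\ge2\lambda$, recovery succeeds w.h.p.

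(b) If $\kappa>\kappa_*$, recovery fails w.h.p., whatever the magnitudes.

### Discussion

The formula has a simple interpretation. Noise and distant targets give each coordinate of $Z$ a variance of about $\kappa/L$. A coarse cell holds $uL/\Lambda$ targets with probability about $N^{-u}$, so such cells exist when $u<\alpha$. Each of these targets adds variance about $1/N_c$ nearby. There are then about $N^{1-u}$ bins of variance $(\kappa+\chi u)/L$. Their largest squared modulus is about $(1-u)(\kappa+\chi u)$, and a false detection occurs when this exceeds one. Lemma 5 makes this rigorous.

## IV. Examples

These examples evaluate Theorem 2 for $N_c\sim\tau L^2/\log L$ with fixed $\tau>0$.

If $K\asymp M/L$, then $\Lambda\sim2\log L$ and $\chi=1/(2\tau)$. Hence $\kappa_*=1$ exactly when $\tau\ge\frac12$. Using more tones, even all $N$, does not raise the threshold. For $\alpha\ge\frac12$, the threshold is $\sqrt{2/\tau}-1/(2\tau)$ on $\frac18\le\tau\le\frac12$. For $\tau<\frac18$, recovery then fails even without noise.

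At the parameters of [1], namely $K\asymp M/L^2$ and $\lambda=2\sigma\sqrt L$, we have $\kappa=\frac14$ and $\chi=1/(3\tau)$. For $\alpha\ge\frac12$, the transition occurs at $\tau=4/(21+12\sqrt3)\approx0.096$.

## V. Proofs

### Proof of Lemma 1

Let $n_r$ count the tones congruent to $r$ modulo $M$. Then $\mathbb En_r\le2N_c/M$ and $\mathbb E\sum_rn_r^2\le N_c+2N_c^2/M$. Lemma 6(a),(b) gives, w.o.p.,
$$|n/N_c-1|+\max_{d\ne0}|\psi(d)|\le C\sqrt{L/N_c},\tag{6}$$
$$\sqrt L\Big(\sum_rn_r^2\Big)^{1/2}+L\max_rn_r\le C\mu N_c.\tag{7}$$
It also shows that each point has at most $C(N_c/g+L)$ tones within distance $M$. Fix such an $\Omega$.

*Entries.* Write $a_m=N_c^{-1/2}F_m\xi$, where column $i$ of $F_m$ is column $m$ of $\sqrt gU_i$. Up to diagonal unitary factors on both sides, $F_m$ consists of the Fourier basis vectors with indices $ip\bmod M$. Its nonzero squared singular values are therefore the nonzero $n_r$.

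For fixed $V$ with $\|V\|\le1$, Hölder's inequality for Schatten norms gives
$$\|F_j^*VF_m\|_F\le\Big(\sum_rn_r^2\Big)^{1/2},\qquad\|F_j^*VF_m\|\le\max_rn_r.$$
By Lemma 6(c) and (7), w.o.p.
$$|a_j^*Va_m-N_c^{-1}\operatorname{tr}(F_j^*VF_m)|\le C\mu.\tag{8}$$
For $V=I$, the trace term is $D((j-m)/N)\psi(j-m)$. With (6), this proves the first bound.

*Operator norm.* We have
$$AA^*-\frac{gn}{N_c}I=\frac g{N_c}\sum_{0<|i-i'|<M}\xi_i\bar\xi_{i'}U_iU_{i'}^*.$$
Decouple by Lemma 6(e), and apply Lemma 6(d) first in $i'$ and then in $i$. The sum has norm at most $C\sqrt{Ln}\sqrt{L(N_c/g+L)}$ w.o.p. This proves the second bound.

*Rows.* In the expansion of $A^*a_j$, the terms with $i=i'$ have total norm at most $n\sqrt g/N_c\le C\sqrt g$. This remains true after decoupling. It therefore suffices to bound $A^*a_j'$, where $a_j'$ uses an independent copy of $\xi$. Now
$$\|A^*a_j'\|^2=\frac g{N_c}\sum_{i,i'}\xi_i\bar\xi_{i'}\Gamma_{ii'},\qquad\Gamma_{ii'}=(a_j')^*U_iU_{i'}^*a_j'.$$
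Here $\Gamma\succeq0$, and $\operatorname{tr}\Gamma=n\|a_j'\|^2\le CN_c$ w.o.p.

For a column $f$ of $F_j$, formula (1) expresses $Mf^*U_iU_{i'}^*f$ as at most two geometric sums, with unimodular terms and ratio $e(p(i-i')/M)$. So (8) yields
$$|\Gamma_{ii'}|\le C\min\{1,(M\|p(i-i')/M\|_{\mathbb T})^{-1}\}+C\mu.$$
Summing a row and using (7),
$$\|\Gamma\|\le C(L\max_rn_r+\mu n)\le C\mu N_c\le CN_c/L.$$
Lemma 6(c) now gives $\|A^*a_j'\|^2\le Cg$ w.o.p. ∎

### Proof of Lemma 2

For $m\in S$, write $x_m=|x_m|e(\theta_m)$ and define
$$\Phi_m(\theta,z)=\Pi(|x_m|e(\theta)+z)-\Pi(|x_m|e(\theta))-z.$$
By (4), $h=Z+H_{\cdot S}f$, where $f_m=\Phi_m(\theta_m,h_m)$.

Soft thresholding is nonexpansive, so $\Phi_m$ is 1-Lipschitz in $z$ and $|\Phi_m(\theta,z)|\le|z|$. The identity $\Phi_m(\theta+t,z)=e(t)\Phi_m(\theta,e(-t)z)$ then shows that $\Phi_m$ is $4\pi|z|$-Lipschitz in $\theta$.

Consider the truncated system
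$$h'=Z+H_{\cdot S}f',\qquad f'_m=\Phi_m(\theta_m,\Pi_Rh'_m).$$
Both systems are contractions on $\mathbb C^S$, so each has a unique solution.

Represent $(\theta,w)$ by a real standard Gaussian vector, obtaining each $\theta_m$ from the normal distribution function. For derivatives in a unit direction, we have $\|d\theta\|\le1$ and $\|dZ_S\|\le C\varepsilon$. Moreover,
$$|df'_m|\le4\pi\min(R,|h'_m|)\,|d\theta_m|+|dh'_m|,\tag{9}$$
$$\|dh'_S\|\le C\varepsilon+\varepsilon(4\pi R+\|dh'_S\|).$$
The last estimate also holds for finite differences. Thus $h'_S$ is $\ell$-Lipschitz with $\ell=CR\varepsilon$, and the derivatives exist almost everywhere.

Multiplying $(x,w)$ by a unit complex number preserves its law and multiplies $(h',f')$ by that number. Hence $\mathbb Eh'=0$ and $\mathbb Ef'=0$. Lemma 6(g) gives $\mathbb E|h'_m|^2\le C\ell^2$ for $m\in S$. Applying it again to the $\ell\|v\|_\infty$-Lipschitz function $\|v\circ h'_S\|$ gives
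$$\mathbb E_q\|v\circ h'_S\|\le C\ell(\|v\|+\sqrt q\,\|v\|_\infty)\qquad(v\in\mathbb C^S).\tag{10}$$

Fix $j$ and take $q=\lceil2L\rceil$. Let $T$ index the $\min(q,K)$ largest entries of $H_{jS}$. By Cauchy–Schwarz and (10),
$$\mathbb E_q\Big|\sum_{m\in T}H_{jm}f'_m\Big|\le\rho\,\mathbb E_q\|h'_T\|\le C\ell\rho\sqrt q.$$
The remaining entries form a vector $v$ with $\|v\|\le\rho$ and $\|v\|_\infty\le\rho/\sqrt q$. By (9), the real and imaginary parts of $\sum_mv_mf'_m$ have gradients of norm at most $4\pi\|v\circ h'_S\|+\ell\rho$. Lemma 6(g) and (10) therefore give $\mathbb E_q|\sum_mv_mf'_m|\le C\ell\rho\sqrt q$.

By Markov's inequality and a union bound, $\|h'-Z\|_\infty\le\Delta$ except with probability $Ne^{-q}\le1/N$. If also $\|Z\|_\infty\le R-\Delta$, the truncation is inactive. Then $h'=h$ by uniqueness. ∎

### Proof of Lemma 3

Estimate (6) requires only $N_c\ge L$, and here $\sqrt{L/N_c}\le C\eta$. We first show that w.h.p.
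$$\|J\|\le C\eta,\qquad\|Q\|_\infty\le C\eta^2/L,\qquad\|AA^*-gI\|\le C\eta g.\tag{11}$$
For $N_c>L^{10}$, this follows from Lemma 1.

Suppose $N_c\le L^{10}$, and condition on $n=(1+o(1))N_c$. Up to total variation $n^2/N$, the tones are independent uniform elements $i_1,\dots,i_n$. We use this representation in later proofs too.

With probability $1-O(n^2/g)$, all tones are at mutual distance at least $M$. Then $AA^*=(gn/N_c)I$.

Next consider the $n(n-1)$ points $(i_{l'}-i_l)p/M$ modulo one. The difference of two of them involves some tone with coefficient $\pm1$ or $\pm2$. That tone takes each residue modulo $M$ with probability at most $2/M$. So, with probability $1-O(n^4M^{-1/2})$, all mutual distances exceed $M^{-1/2}$.

On this event, at most one term with $i\ne i'$ in (2) has $|D|>M^{-1/2}$. These terms therefore contribute at most
$$(1+n^2M^{-1/2})/N_c\le C\eta^2/L$$
to any entry of $G$. With (6), this proves (11).

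Parseval's identity and (6) give $\|P_j\|\le C\eta\sqrt g$. When $P\ne0$, we have $P+(n/N_c)I=(g/N_c)\sum_iU_i^*U_i$. Thus $\|P\|\le Cg$, and so $\|Q\|\le Cg$.

Finally, $G^2-gI=A^*(AA^*-gI)A+gH$ has entries $O(\eta g)$. The rows of $G-Q$ have norm $O(\eta\sqrt g)$. Cauchy–Schwarz now gives the bound on $Q^2-gI$. ∎

### Proof of Lemma 4

*The matrix $Q$.* Fix a waveform satisfying Lemma 3. Lemma 6(a) gives $\max_j\|Q_{jS}\|^2\le C/L$ w.o.p.

Let $T,T'$ be independent $\delta$-samples, as defined in the Appendix, and put $Y=Q_{\cdot T'}Q_{T'\cdot}\succeq0$. Apply Lemma 6(f) to $Q^2$, whose rows have norm at most $Cg^{3/2}$. W.o.p.,
$$\|Y\|=\|(Q^2)_{T'T'}\|\le C(g+L\eta g+\sqrt{\delta L}\,g^{3/2}+\delta g^2)\le CL\eta g.$$
Lemma 6(a) also gives
$$\|Y-\delta Q^2\|_\infty\le C(\sqrt{\delta gL}\,\|Q\|_\infty+L\|Q\|_\infty^2)\le C\eta^2/L.$$
Thus $Y_{jj}\le C/L$, the off-diagonal entries are $O(\eta/L)$, and $\|Y_j\|^2\le\|Y\|Y_{jj}\le C\eta g$. A second application of Lemma 6(f) yields, w.o.p.,
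$$\|Q_{TT'}\|^2=\|Y_{TT}\|\le C(L^{-1}+\eta+\sqrt\eta+\eta)\le C\sqrt\eta.$$
By Lemma 6(e) and the remark after Lemma 6, $\|Q_{SS}\|\le C\eta^{1/4}$ w.o.p.

*The matrix $P$.* We may assume $N_c\le L^{10}$. Put $S_j=S\cup\{j\}$. It suffices to show that w.h.p.
$$\max_j\|P_{S_jS_j}\|\le C\eta,\tag{12}$$
since this bounds both $\|P_{SS}\|$ and every $\|P_{jS}\|$.

For any cyclic interval $\mathcal I$,
$$\mathbb P(|S\cap\mathcal I|\ge r)\le(e\delta|\mathcal I|/r)^r.\tag{13}$$
Hence w.h.p. every interval of length $\ell=\lceil Lg\rceil$ contains at most $r_0=\lceil2L/\log L\rceil$ targets.

Condition on such a count in one interval, and reveal its targets in random order. Call a target *bad* if it is a $\{0,\pm1\}$-combination of its predecessors in $\mathbb Z_N$. Each target is bad with conditional probability at most
$$3^{r_0}/(\ell-r_0)\le N^{-(1-\alpha)/2}.$$
So the probability of at least $\lceil4/(1-\alpha)\rceil$ bad targets is at most $2^{r_0}N^{-2}$. The targets that are not bad form a dissociated set. Therefore w.h.p. every set $T=S_j\cap\mathcal I$ with $|\mathcal I|=\ell$ consists of a dissociated set and $O(1)$ other points.

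Fix such an $S$, and now use the randomness of the tones. For a unit vector $v\in\mathbb C^T$ and uniform $i$, the sum $\sum_{m\in T}v_me(im/N)$ has second absolute moment one. It is $C$-sub-Gaussian by Lemma 6(h). Apply Bernstein's inequality to the $n$ independent squared moduli. Then take a union bound over a $\frac14$-net of the unit sphere, of size $9^{2|T|}=N^{o(1)}$. This gives, w.o.p.,
$$\big\|\big(\psi(m-m')\mathbf 1_{m\ne m'}\big)_{m,m'\in T}\big\|\le C\sqrt{L/n}\le C\eta.$$
The matrix $(D((m-m')/N))_{m,m'}$ is positive semidefinite with unit diagonal. Entrywise multiplication by it does not increase the operator norm. Hence $\|P_{TT}\|\le C\eta$ for all the at most $N^2$ sets $T$.

For fixed $j$, pad these blocks with zeros, sum over the $N$ intervals, and divide by $\ell$. Each bin lies in $\ell$ intervals, so the result has norm at most $C\eta$. Its entries are $P_{mm'}(1-|m-m'|/\ell)_+$. They differ from those of $P_{S_jS_j}$ by at most
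$$C\eta\,\frac g{\max(\ell,|m-m'|)}.$$
The weights $g/\max(\ell,|d|)$ are at most $1/L$ and sum to $O(gL)$. By Lemma 6(a), all absolute row sums of the difference are $O(\eta)$ w.o.p. This proves (12). Adding the bounds for $J$, $P$ and $Q$ completes the proof. ∎

### Proof of Lemma 5(a)

The expression $(1-u)/b+b(\kappa+\chi u)$ is convex in $b>0$ and affine in $u$. By the minimax theorem,
$$\inf_{b>0}\max_{0\le u\le\alpha}\Big(\frac{1-u}b+b(\kappa+\chi u)\Big)=2\sqrt\Theta.$$
So we can fix $b>0$, $\beta>(b^2\chi-1)_+$ and $\alpha'>\alpha$ with
$$1+b^2\kappa+\alpha'\beta<2bz.\tag{14}$$
Put $t=2bL$. Call $d\ne0$ *near* if $|d|\le\Lambda g$, *intermediate* if $\Lambda g<|d|\le Lg$, and *far* otherwise.

Let $\nu_j$ count the targets $m$ with $j-m$ near. Each near window lies in one of $O(M)$ fixed intervals of length $O(\Lambda g)$. By (13),
$$\mathbb P(\max_j\nu_j>\alpha'L/\Lambda)\le CM(C\Lambda^2e^{-\Lambda})^{\alpha'L/\Lambda}=N^{\alpha-\alpha'+o(1)}\to0.\tag{15}$$

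Let $I_0(s)=\int_0^1\exp(s\cos2\pi\theta)\,d\theta$. For $s,s'\ge0$, it is increasing and satisfies $I_0(s)\le e^{s^2/4}$ and $I_0(s+s')\le e^{s'}I_0(s)$.

For $0<|d|\le Lg$, we have $2d\not\equiv0\bmod N$. So $c_i=\cos2\pi(id/N+\theta)$ has mean zero and mean square $\frac12$ over $i$. For $0\le s\le t=o(N_c)$, independence of the tone selectors gives
$$\mathbb E\,e^{s\operatorname{Re}(e(\theta)\psi(d))}\le\exp\Big(\frac{N_c}N\sum_i(e^{sc_i/N_c}-1)\Big)\le\exp\Big((1+o(1))\frac{s^2}{4N_c}\Big).$$
Averaging over $\theta$ gives the same bound for $\mathbb EI_0(s|\psi(d)|)$. Define
$$\Sigma=2\delta e^{-\beta\Lambda}\sum_{d\text{ near}}I_0(t|\psi(d)|)+2\delta\sum_{d\text{ intermediate}}I_0(t|\psi(d)|/\Lambda).$$
Since $t^2/(4N_c)=(b^2\chi+o(1))\Lambda$,
$$\mathbb E\Sigma\le C\Lambda L\,e^{(b^2\chi-1-\beta+o(1))\Lambda}+C=o(L).$$
So w.h.p. the waveform satisfies both $\Sigma=o(L)$ and Lemma 3. Fix such a waveform and a bin $j$.

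Put $f_j=1$. For $m\ne j$, put $f_m=I_0(t|H_{jm}|)$, multiplied by $e^{-\beta\Lambda}$ when $j-m$ is near. We have $t\|Q\|_\infty=o(1)$, and $|D(d/N)|\le1/\Lambda$ for intermediate $d$. Hence the near and intermediate terms of $\delta\sum_mf_m$ total at most $\Sigma$. For far terms, $t|H_{jm}|\le C\eta=o(1)$. Therefore
$$\delta\sum_m(f_m-1)\le\Sigma+(1+o(1))\frac{\delta t^2\|H_j\|^2}4=b^2L^2\frac KM+o(L).$$

Maclaurin's inequality gives $\mathbb E\prod_{m\in S}f_m\le\exp(\delta\sum_m(f_m-1))$. Integrating first over the phases and noise, we obtain
$$\mathbb E\,e^{t\operatorname{Re}Z_j-\beta\Lambda\nu_j}\le e^{t\|J\|+t^2\sigma^2\|a_j\|^2/4}\,\mathbb E\prod_{m\in S}f_m\le N^{b^2\kappa+o(1)}.$$
By (14), uniformly in $j$,
$$\mathbb P(\operatorname{Re}Z_j>z,\ \nu_j\le\alpha'L/\Lambda)\le N^{-2bz+b^2\kappa+\alpha'\beta+o(1)}=o(1/N).$$
The same holds for any fixed rotation of $Z_j$. Take a union bound over $j$ and a fine finite set of rotations, and use (15). Since $z>\sqrt\Theta$ was arbitrary, the claim follows. ∎

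### Proof of Lemma 5(b)

We may assume $z>0$. Fix $u\in[0,\alpha)$, $b>0$ and $z'>z$ such that
$$u+b^2(\kappa+\chi u)<1,\qquad b(\kappa+\chi u)>z',\tag{16}$$
taking $u=0$ if $\chi=0$. Put $t=2bL$ and $r=\lfloor uL/\Lambda\rfloor$.

Fix a waveform satisfying Lemma 3. If $u>0$, require also that it has the set $\mathcal B$ of Lemma 7. If $u=0$, put $\mathcal B=\emptyset$. All estimates below are uniform in the bins.

*Step 1: independent occupancies.* Let $X^{(1)},X^{(2)}$ be independent vectors with independent coordinates. A coordinate of $X^{(s)}$ is a uniform phase with probability $\delta_s$ and zero otherwise, where
$$\delta_1=\delta/\Lambda,\qquad\delta_2=\delta(1-2/\Lambda).$$
Set $X_m=X_m^{(1)}$ if this is nonzero, and $X_m=X_m^{(2)}$ otherwise.

W.h.p. $X$ has at most $K$ nonzero entries. Adding uniformly chosen new bins with independent phases produces a vector distributed as $\operatorname{sgn}(x)$. Consider any empty bin $j$ chosen as a function of $(X,w)$. It stays empty w.h.p. The added targets change $(HX)_j$ by a term of conditional second moment at most $K\|H_j\|^2/(N-K)=O(1/L)$.

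It thus suffices to find, w.h.p., a bin $j$ with
$$X_j=0,\qquad\operatorname{Re}(a_j^*w+H_jX)>z'.\tag{17}$$

*Step 2: a change of measure.* Let $\mathcal E_j$ be the event that $X^{(1)}$ has exactly $r$ nonzero entries in $j-\mathcal B$, each satisfying $|\arg(P_{jm}X_m^{(1)})|\le\pi/\Lambda$. For $u=0$, this event is certain. For $u>0$, Lemma 7 gives
$$\mathbb P(\mathcal E_j)=(1+o(1))\frac{(\delta_1|\mathcal B|/\Lambda)^r}{r!}=N^{-u(1+b^2\chi)+o(1)}.\tag{18}$$
Put $\zeta_m=t\operatorname{Re}(Q_{jm}X_m^{(2)})$, so that $\max_m|\zeta_m|=o(1)$. Define
$$W_j=\frac{\mathbf 1_{\mathcal E_j}}{\mathbb P(\mathcal E_j)}\cdot\prod_m(1+\zeta_m)\cdot\exp\Big(t\operatorname{Re}a_j^*w-\frac{t^2\sigma^2\|a_j\|^2}4\Big).$$
The three factors are independent, nonnegative and of mean one. Let $\mathbb P_j$ be the law with density $W_j$. Under it, $X^{(1)}$, $X^{(2)}$ and $w$ remain independent, and $X_j=0$ w.h.p. The contributions to (17) under $\mathbb P_j$ are as follows.

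- The $r$ aligned entries of $X^{(1)}$ contribute $b\chi u+o(1)$, by Lemma 7 and $r\|Q\|_\infty=o(1)$. Its entries outside $j-\mathcal B$ contribute mean zero and variance $O(1/L)$.
- Given $X^{(1)}$, the contribution of $X^{(2)}$ has variance $O(1/L)$ and mean
$$\frac{\delta_2t}2\operatorname{Re}\sum_{m:\,X_m^{(1)}=0}H_{jm}\bar Q_{jm}.$$
The sum over all $m$ is $(1+o(1))g$. The omitted terms have expected total modulus $o(g)$, since each is omitted with probability $o(1)$. This contribution is therefore $bLK/M+o(1)$ in probability.
- The noise contributes mean $bL\sigma^2+o(1)$ and variance $O(1/L)$.

The total is $b(\kappa+\chi u)+o(1)$ in probability. By (16), event (17) holds w.h.p. under $\mathbb P_j$.

We also need the size of $W_j$. Odd moments of $\zeta_m$ vanish under $\mathbb P$. So under $\mathbb P_j$, both $\zeta_m$ and $\zeta_m^2$ have mean $\mathbb E\zeta_m^2$, and
$$\sum_m\mathbb E\zeta_m^2=\tfrac12\delta_2t^2\|Q_j\|^2=2b^2L^2K/M+o(L).$$
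Hence $\sum_m\log(1+\zeta_m)$ has mean $b^2L^2K/M+o(L)$ and variance $O(L)$ under $\mathbb P_j$. The logarithm of the noise factor has mean $b^2L^2\sigma^2+o(L)$ and variance $O(L)$. With (18), this gives
$$\frac{\log W_j}L\to u+b^2(\kappa+\chi u)<1$$
in $\mathbb P_j$-probability. For a small fixed $c>0$, let $\mathcal F_j$ be the event that (17) holds and $W_j\le N^{1-c}$. Then $\mathbb P_j(\mathcal F_j)\to1$.

*Step 3: the second moment.* Let $\overline W=N^{-1}\sum_jW_j\mathbf 1_{\mathcal F_j}$. Then $\mathbb E\overline W\to1$, and the diagonal terms of $\mathbb E\overline W^2$ total at most $N^{-c}$.

Let $j\ne j'$. If $|j-j'|>g$, then $\mathcal E_j$ and $\mathcal E_{j'}$ are independent. In general, put $v=|(j-\mathcal B)\cap(j'-\mathcal B)|$. For $u>0$, counting the occupied bins in this intersection gives
$$\mathbb P(\mathcal E_j\cap\mathcal E_{j'})\le\sum_{s=0}^r\frac{(\delta_1v)^s}{s!}\Big(\frac{(\delta_1|\mathcal B|)^{r-s}}{(r-s)!}\Big)^2.$$
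Lemma 7 gives $v/|\mathcal B|^2\le e^{o(\Lambda)}/g$. Also $r/(\delta_1g)\le e^\Lambda$ and $\Lambda^{2r}=N^{o(1)}$. By (18),
$$\frac{\mathbb P(\mathcal E_j\cap\mathcal E_{j'})}{\mathbb P(\mathcal E_j)\mathbb P(\mathcal E_{j'})}\le N^{o(1)}\Big(1+\frac{rv}{\delta_1|\mathcal B|^2}\Big)^r\le N^{u+o(1)}.$$
For $u=0$, the ratio is one.

The other two factors contribute to $\mathbb EW_jW_{j'}$ at most
$$\exp\Big(\frac{t^2}2\operatorname{Re}\big(\delta_2(Q^2)_{jj'}+\sigma^2G_{jj'}\big)\Big)\le e^{CL\omega_{jj'}},\qquad\omega_{jj'}=\frac{|(Q^2)_{jj'}|}g+|G_{jj'}|.$$
By Lemma 3, $\omega_{jj'}\le C\eta$ and $\sum_{j'}\omega_{jj'}^2\le Cg$. So all but a fraction $CL^4/M$ of the pairs satisfy $\omega_{jj'}\le L^{-2}$ and $|j-j'|>g$. These pairs have $\mathbb EW_jW_{j'}\le1+o(1)$. The other pairs have $\mathbb EW_jW_{j'}\le N^{u+o(1)}$. Consequently
$$\mathbb E\overline W^2\le N^{-c}+1+o(1)+N^{u-\alpha+o(1)}=1+o(1).$$
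Thus $\mathbb P(\overline W>0)\ge(\mathbb E\overline W)^2/\mathbb E\overline W^2\to1$. On this event, some bin satisfies (17). ∎

### Proof of Theorem 1

Fix a waveform satisfying Lemma 1. Then $\|H\|\le CgL$ and $\max_j\|H_j\|^2\le Cg$. The hypotheses give $L\mu\le C_0^{-1/2}$ and $\delta gL\le c_0$. For large $C_0$ and small $c_0$, Lemma 6(f),(a) shows that, with probability $1-O(1/N)$,
$$\|H_{SS}\|\le C(L\mu+\sqrt{\delta gL}+\delta gL)\le\tfrac12,$$
$$\rho^2:=\max_j\|H_{jS}\|^2\le C(\delta g+L\mu^2)\le C(c_0+C_0^{-1})/L.$$
With the same order of failure probability, Lemma 6(d) gives $\|H\Pi(x)\|_\infty\le C\rho\sqrt L\le\frac18$. Since $\|a_j\|^2\le\frac98$ and $\sigma^2\le1/(4L)$, we also have $\mathbb P(|a_j^*w|>\frac34)\le N^{-2}$. Hence $\|Z\|_\infty\le\frac78$ with probability $1-O(1/N)$.

Apply Lemma 2 with $R=1$ and $\varepsilon=\frac12$. The constants can be chosen so that $\Delta\le\frac1{16}$. Then $\|h\|_\infty\le\frac{15}{16}$, and (S) applies. ∎

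### Proof of Theorem 2

Elementary minimization gives
$$\kappa_*=\min_{0\le u\le\alpha}\Big(\frac1{1-u}-\chi u\Big).$$
Thus $\Theta-1$ has the same sign as $\kappa-\kappa_*$.

By Lemma 4, we may apply Lemma 2 with $\varepsilon=C\eta^{1/4}$, $\rho=C\eta$ and $R=\sqrt\Theta+2$. Then $\Delta=L^{-1/8+o(1)}$. Together with Lemma 5(a), this gives w.h.p.
$$\|h-Z\|_\infty\le L^{-1/9}.\tag{19}$$
If $\Theta<1$, then $\|h\|_\infty<1$ w.h.p., and (S) proves (a).

Suppose $\Theta>1$. There are two cases, distinguished by the magnitudes alone.

If some target has $|x_m|\le1-L^{-1/10}$, take the first such $m$. The conditional second moment of $Z_m$ is $O(\eta^2)$. By (19), w.h.p. $|h_m|\le2L^{-1/9}$. So $|x_m+h_m|<1$, and (F) applies.

Otherwise $\|\Pi(x)-\operatorname{sgn}(x)\|_\infty\le L^{-1/10}$. Lemma 6(d) gives, w.h.p.,
$$\|Z-Z^\circ\|_\infty\le C\eta\sqrt L\,L^{-1/10}=o(1).$$
Lemma 5(b) and (19) then produce $j\notin S$ with $|h_j|>1$. Again (F) applies. ∎

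## VI. Conclusion

Polylogarithmically many tones let the multifrequency chirp sensor locate order $M/\log N$ targets. Under polynomial undersampling, the full threshold at that sparsity is reached at $\log^2N/(2\log\log N)$ tones.

Theorem 2 is asymptotic and concerns the LASSO (3). Its converse does not exclude other decoders. It also does not cover $\alpha\in\{0,1\}$, $\kappa=\infty$ or $\chi=\infty$. In particular, we have not determined the critical number of tones for bounded $N/M$, where Theorem 1 gives an upper bound.

## Appendix: Some Useful Lemmas

A *$\delta_0$-sample* contains each element of $\mathbb Z_N$ independently with probability $\delta_0$. A set is *dissociated* if no nontrivial $\{0,\pm1\}$-combination of its elements vanishes in $\mathbb Z_N$.

**Lemma 6 (known inequalities).** Vectors and matrices below are deterministic and have dimensions at most $N$. The $\xi_i$ are independent uniform signs or phases.

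(a) (Bernstein, Hoeffding [11].) Let $T$ be a $\delta_0$-sample or a uniform subset of size $\delta_0N$. W.o.p.,
$$\Big|\sum_{m\in T}v_m-\delta_0\sum_mv_m\Big|\le C(\sqrt{\delta_0L}\,\|v\|+L\|v\|_\infty).$$
For $v\ge0$, this gives $\sum_{m\in T}v_m\le2\delta_0\sum_mv_m+CL\|v\|_\infty$.

(b) ([12, Theorem 6.12].) Let $n_r$ be the counts of a $\delta_0$-sample in the classes of a partition. The self-bounding function $Y=(\sum_rn_r^2)^{1/2}$ satisfies $Y\le2\mathbb EY+CL$ w.o.p.

(c) (Hanson–Wright [13].) W.o.p., $|\xi^*B\xi-\operatorname{tr}B|\le C(\sqrt L\|B\|_F+L\|B\|)$. For $B\succeq0$, this gives $\xi^*B\xi\le C(\operatorname{tr}B+L\|B\|)$.

(d) ([14].) W.o.p., $\|\sum_i\xi_iB_i\|\le C\sqrt L(\sum_i\|B_i\|^2)^{1/2}$.

(e) (Decoupling [15].) Let $(X_i)$ be independent variables, let $(X_i')$ be an independent copy, and let $f_{ii'}$ take values in a normed space. Then
$$\mathbb P\Big(\Big\|\sum_{i\ne i'}f_{ii'}(X_i,X_{i'})\Big\|\ge Cs\Big)\le C\,\mathbb P\Big(\Big\|\sum_{i\ne i'}f_{ii'}(X_i,X'_{i'})\Big\|\ge s\Big).$$

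(f) ([8, Theorem 1.1], with Markov's inequality.) For Hermitian $Y$ and a $\delta$-sample $T$, w.o.p.
$$\|Y_{TT}\|\le C\Big(\max_j|Y_{jj}|+L\max_{j\ne m}|Y_{jm}|+\sqrt{\delta L}\max_j\|Y_j\|+\delta\|Y\|\Big).$$

(g) (Maurey–Pisier [16].) A real Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb E_q|f-\mathbb Ef|\le C\sqrt q\,\mathbb E_q\|\nabla f\|$ for $q\ge2$.

(h) (Rudin; see [17, Section 4.5].) For dissociated $T$, uniform $i\in\mathbb Z_N$ and $q\ge2$,
$$\mathbb E_q\Big|\sum_{m\in T}v_me(im/N)\Big|\le C\sqrt q\,\|v\|.$$

*Remark.* In (c) and (d), the phase case follows from the sign case by multiplying by independent signs and conditioning on the phases. A $\delta$-sample has at least $K$ elements with probability at least $\frac12$. Since $\|Y_{TT}\|$ increases with $T$, its upper tail bounds transfer to $S$ at the cost of a factor two.

**Lemma 7 (large sidelobes).** Assume regime (5) with $\chi>0$. Fix $b>0$, and put $q=\lceil b^2\chi\Lambda\rceil$ and $\ell=\lfloor g/\Lambda\rfloor$. W.h.p. there is a set $\mathcal B\subset\{1,\dots,\ell\}$ such that, uniformly in $d\in\mathcal B$ and $d'\ne0$,
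$$|D(d/N)\psi(d)|=(1+o(1))\,b\chi\Lambda/L,$$
$$|\mathcal B|=ge^{-q+o(q)},\qquad|\mathcal B\cap(\mathcal B+d')|\le ge^{-2q+o(q)}.$$

*Proof.* Use independent tones $i_1,\dots,i_n$, as in Lemma 3. There are at most $(2n+1)^{4q}=N^{o(1)}$ nonzero integer vectors $c$ with $\|c\|_1\le4q$. For each, $\sum_lc_li_l$ takes any given value modulo $N$ with probability at most $4q/N$. So w.h.p. all of them satisfy
$$\Big\|\sum_lc_li_l/N\Big\|_{\mathbb T}\ge g^{-1/2}.$$
Fix tones satisfying this and (6). Write $\operatorname{av}$ for the average over $1\le d\le\ell$.

Let $s\le2q$ be a positive integer and let $\|v\|_\infty\le2$. Expand $|\sum_lv_le(i_ld/N)|^{2s}$ over pairs of index tuples. If the two tuples are not rearrangements of each other, their character has average of modulus at most $\sqrt g/\ell$. All such terms total at most $(2n)^{4q}\sqrt g/\ell=o(1)$. Counting the rearrangements gives
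$$\operatorname{av}\Big|\sum_lv_le(i_ld/N)\Big|^{2s}\le s!\,\|v\|^{2s}+o(1).\tag{20}$$
Put $\varphi(d)=n^{-1/2}\sum_le(i_ld/N)$. Since $q^2=o(n)$, tuples of distinct indices give the matching lower bound, so
$$\operatorname{av}|\varphi|^{2s}=(1+o(1))\,s!\qquad(s\le2q).$$

Give $d$ a probability proportional to $|\varphi(d)|^{2q}$. Under this law, the first two moments of $|\varphi|^2/q$ tend to one. Hence, for some $\epsilon_N\to0$, the set
$$\mathcal B=\{1\le d\le\ell:\ \big||\varphi(d)|^2/q-1\big|\le\epsilon_N\}$$
has probability at least $\frac12$. Therefore
$$|\mathcal B|=\ell\,q!\,q^{-q}e^{o(q)}=ge^{-q+o(q)}.$$
On $\mathcal B$ we have $|D(d/N)|=1-o(1)$ and $|\psi(d)|\sim\sqrt{q/N_c}\sim b\chi\Lambda/L$.

For the intersection bound, apply (20) with $s=2q$ and $v_l=n^{-1/2}(1+e(\theta-i_ld'/N))$. By (6), $\|v\|^2=2+O(\eta)$. Integrate over $\theta$ and keep the middle binomial term. This yields
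$$\binom{2q}q^2\operatorname{av}|\varphi(d)\varphi(d-d')|^{2q}\le(2q)!\,4^qe^{o(q)}.$$
The average is thus at most $(q!)^2e^{o(q)}$. On $\mathcal B\cap(\mathcal B+d')$, its summand is at least $q^{2q}e^{-o(q)}$. The intersection therefore has at most $ge^{-2q+o(q)}$ elements. ∎
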